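# Layers and pinwheels in optimal partitions for the $\ell^1$ perimeter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the equal-volume partitions of a cube which minimize the total $\ell^1$ perimeter are built layer by layer. In the plane they always are, and we find all minimizers for every rectangle and every number of cells. In each dimension $d\ge 3$ they are not, for almost every number of cells: an interlocking pinwheel does better than all layered partitions. We determine how much the layered partitions lose, up to an absolute factor.

## 1. Introduction

Let $\varphi(x)=|x_1|+\dots+|x_d|$. The associated perimeter of a set $\Omega\subset\mathbb R^d$ with outer normal $\nu$ is
$$\operatorname{Per}_\varphi(\Omega)=\int_{\partial^*\Omega}\varphi(\nu)\,d\mathcal H^{d-1}.$$
At fixed volume it is minimized by a cube. Thus dividing the unit cube into $n$ parts of equal volume and least total perimeter is trivial when $n=k^d$. For other values of $n$ the cells cannot all be cubes, and the question is how the misfit is absorbed.

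For the Euclidean perimeter, Hales [10] proved that the honeycomb is optimal in the plane, while Weaire and Phelan [17] improved on Kelvin's candidate in space. Bogosel [5] extended the numerical method of Oudet [16] to anisotropic perimeters. For the $\ell^1$ norm on a square and $2\le n\le 10$, his computations produce only rectangular cells. For their optimality he refers to work on dissections into rectangles. We know of no proof of optimality against cells of arbitrary shape.

The closest exact results minimize the *largest* perimeter of a piece rather than the sum. Kong, Mount and Werman [12] and Kong, Mount and Roscoe [11] solved that problem for rectangles of equal area. Alon and Kleitman [1, 2] studied it without the area constraint; the bound in [1] is exact for $n=k^2$ and $n=k(k+1)$. For the sum of the perimeters, the problem for rectangles of prescribed unequal areas is NP-complete [4], and asymptotically optimal equipartitions of grid graphs are constructed in [6, 9]. Recently, Nobili, Novaga and Paolini [15] classified the optimal periodic $\ell^1$ tilings of the plane with two cells for rectangular lattices. Lago Gómez [13] studied dissections of a cube into unequal integer boxes with no volume constraint.

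Our first result, Theorem 3.1, solves the planar problem. In every rectangle and for every $n$, each optimal partition consists of rows, or of columns, whose numbers of cells differ by at most one.

This suggests a solution in any dimension: cut the cube into slabs, the slabs into bars, and the bars into cells. We call such partitions *layered*. Our second result, Theorem 3.3, is that they are almost never optimal when $d\ge3$. Let $m_d(n)$ be the least energy, let $H_d(n)$ be the least energy of a layered partition, and let $\delta_d(n)$ be the distance from $n$ to the nearest number of the form $k^{d-s}(k+1)^s$. We prove that
$$10^{-5}\,\frac{\delta_d(n)}{n}\le H_d(n)-m_d(n)\le\frac{\delta_d(n)}{n}.$$
The upper bound always holds. The lower bound holds when $d\ge3$, $n\ge6^d$ and $\delta_d(n)\ge4n^{1/d}$, which covers a set of integers of density one. We do not identify the minimizers for these $n$.

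Counting the cells met by axis-parallel lines, and using that the count is an integer, is an idea from the work on rectangles cited above; see in particular [1]. We combine it with the Loomis–Whitney inequality, using weights which depend on the partition itself.

## 2. Preliminaries

Let $d\ge2$, $D=(0,a_1)\times\dots\times(0,a_d)$ and $Q=(0,1)^d$. Sets which differ by a null set are identified.

**Definition 2.1.** An *$n$-partition* of $D$ is a partition into sets of finite perimeter $\Omega_1,\dots,\Omega_n$ of equal volume, called cells. Its energy is
$$F=\frac12\sum_{i=1}^n\operatorname{Per}_\varphi(\Omega_i).$$
We write $m_d(n)$ for the minimum of $F$ when $D=Q$.

The minimum exists by compactness and lower semicontinuity in $BV$. The energy is the $\ell^1$ area of the interior interfaces plus the constant $\frac12\operatorname{Per}_\varphi(D)$. It therefore has the same minimizers as the limit functional of [5].

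Given an $n$-partition, rescale the coordinates so that $D$ becomes $Q$. Put $\chi_{ij}(x)=1$ if the line through $x$ in direction $x_j$ meets the $i$-th cell in a set of positive length, and $\chi_{ij}(x)=0$ otherwise. The *counting functions* are
$$N_j=\sum_{i=1}^n\chi_{ij},\qquad j=1,\dots,d.$$
The function $N_j$ does not depend on $x_j$, and it takes values in $\{1,\dots,n\}$ almost everywhere on $Q$.

**Proposition 2.2.** *We have*
$$F\ge\sum_{j=1}^d\frac{|D|}{a_j}\int_Q N_j.$$
*Equality holds if and only if almost every axis-parallel line meets each cell in an interval, possibly empty. In particular it holds when the cells are boxes.*

*Proof:* We have $\operatorname{Per}_\varphi(\Omega)=\sum_j|D_j\mathbf 1_\Omega|(\mathbb R^d)$. The $j$-th term is the integral, over the lines in direction $x_j$, of the essential variation of $\mathbf 1_\Omega$ on the line [3, Section 3.11]. For a bounded subset of $\mathbb R$ of positive length this variation is at least $2$, with equality exactly for intervals. $\square$

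We use the functional form of the Loomis–Whitney inequality [14, 8]: if $f_j\ge0$ is measurable and does not depend on $x_j$, then
$$\int_Q\prod_{j=1}^d f_j^{1/(d-1)}\le\prod_{j=1}^d\Big(\int_Q f_j\Big)^{1/(d-1)}.$$

**Proposition 2.3.** *Every $n$-partition of $Q$ satisfies $\int_Q(N_1\cdots N_d)^{-1/d}\le n^{-1/d}$.*

*Proof:* By Fubini's theorem, $\chi_{ij}=1$ almost everywhere on $\Omega_i$. Hölder's inequality, followed by the Loomis–Whitney inequality with $f_j=\chi_{ij}/N_j$, gives
$$\int_{\Omega_i}\prod_jN_j^{-1/d}\le n^{-1/d}\Big(\int_{\Omega_i}\prod_jN_j^{-1/(d-1)}\Big)^{\frac{d-1}{d}}\le n^{-1/d}\prod_j\Big(\int_Q\frac{\chi_{ij}}{N_j}\Big)^{1/d}.$$
Bound the last geometric mean by the arithmetic mean and sum over $i$. Since $\sum_i\chi_{ij}/N_j=1$, the result follows. $\square$

We call *grid numbers* the integers $k^{d-s}(k+1)^s$ with $k\ge1$ and $0\le s\le d-1$. Every $n\ge1$ can be written uniquely as
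$$n=kR+r,\qquad R=k^{d-s-1}(k+1)^s,\qquad 0\le s\le d-1,\qquad 0\le r<R.\tag{1}$$
Here $k=\lfloor n^{1/d}\rfloor$, and $kR$ and $(k+1)R$ are consecutive grid numbers. We set
$$\delta_d(n)=\min(r,R-r),\qquad H_d(n)=dk+s+\frac{(k+1)r}{n}.$$

**Proposition 2.4.** *Let $\theta>0$ and $q=1+1/k$. If $\int_Q(N_1\cdots N_d)^{-\theta}\le n^{-\theta}$, then*
$$\sum_j\int_QN_j\ge dk+s+\frac{1-(kR/n)^\theta}{1-q^{-\theta}}.$$
*Equality requires $N_j\in\{k,k+1\}$ almost everywhere, for every $j$.*

*Proof:* The strictly convex function $N\mapsto kq^{N-k}$ equals $N$ at $k$ and $k+1$. It therefore exceeds $N$ at every other integer. With $z=\sum_jN_j-dk-s$, this gives $N_1\cdots N_d\le kR\,q^z$.

Convexity also gives $q^{-\theta z}\ge1-(1-q^{-\theta})z$ for integer $z$. Hence
$$(kR/n)^\theta\ge\int_Qq^{-\theta z}\ge1-(1-q^{-\theta})\int_Qz.$$
This is the stated bound. It is strict if some $N_j$ lies outside $\{k,k+1\}$ on a set of positive measure. $\square$

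**Definition 2.5.** To *cut a box in direction $x_j$* is to divide it into one or more pieces by hyperplanes $x_j=\text{const}$. A partition is *layered* if it is obtained as follows. Cut $D$ in some direction. Cut each piece in a direction not yet used in producing that piece, and continue for $d$ steps in all. The directions and the numbers of pieces may vary from piece to piece.

**Proposition 2.6.** *The least energy of a layered $n$-partition of $Q$ is $H_d(n)$.*

*Proof:* Fix a cell, and consider the piece containing it which was cut in direction $x_j$. This piece spans $Q$ in that direction, and its parts are never cut in that direction again. So on the cell, $N_j$ equals the number of these parts.

Give $Q$ weight $1$, and at each step share the weight of a piece equally among its parts. A cell receives the weight $(N_1\cdots N_d)^{-1}$. These weights add up to $1$, which is Kraft's equality for the tree of cuts. Since each cell has volume $1/n$,
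$$\int_Q(N_1\cdots N_d)^{-1}=\frac1n.\tag{2}$$
Propositions 2.2 and 2.4, with $\theta=1$, give $F\ge H_d(n)$.

To attain this value, use $k+1$ parts in each of the first $s$ steps and $k$ parts in each of the next $d-s-1$. This produces $R$ bars. Cut $r$ of them into $k+1$ cells and the others into $k$ cells. Place all cuts so that the volume of each piece is proportional to the number of cells it will contain. The $r$ bars have total volume $(k+1)r/n$, so $F=H_d(n)$. $\square$

## 3. Main Results

In the plane a layered partition consists of rows or of columns. We call it *balanced* if the numbers of cells in the rows, or in the columns, differ by at most one.

Let $h:(0,1]\to[1,\infty)$ satisfy $h(1/N)=N$ for every positive integer $N$, and be affine between consecutive points of this form. Its slope on $[\frac1{N+1},\frac1N]$ is $-N(N+1)$. Thus $h$ is convex and strictly decreasing.

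**Theorem 3.1.** *Let $D=(0,a)\times(0,b)$ and $n\ge1$. Every optimal $n$-partition of $D$ is layered and balanced, and*
$$\min F=\min_{p\in\{1,\dots,n\}}\ \min\big\{ap+b\,h(p/n),\ bp+a\,h(p/n)\big\}.\tag{3}$$
*For the unit square the minimum is $H_2(n)$. Its minimizers are exactly the balanced partitions with $p$ rows or $p$ columns, where $p$ is the integer nearest to $\sqrt n$.*

*Proof:* *Step 1: an inequality for harmonic means.* Take any $n$-partition and rescale it to $Q$. Then $N_1$ depends only on $x_2$, and $N_2$ depends only on $x_1$. Put $\alpha=\int_Q1/N_1$ and $\beta=\int_Q1/N_2$. Let $X_i=\{x_1:\chi_{i2}=1\}$ and $Y_i=\{x_2:\chi_{i1}=1\}$, so that $\Omega_i\subset X_i\times Y_i$. Using the Cauchy–Schwarz inequality on each cell and then for the sum, we get
$$
\begin{aligned}
\alpha\beta=\sum_i\int_{\Omega_i}\frac1{N_1N_2}
&\le\frac1{\sqrt n}\sum_i\Big(\int_{\Omega_i}\frac1{N_1^2N_2^2}\Big)^{1/2}\\
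&\le\frac1{\sqrt n}\sum_i\Big(\int_{Y_i}\frac{dx_2}{N_1^2}\Big)^{1/2}\Big(\int_{X_i}\frac{dx_1}{N_2^2}\Big)^{1/2}
\le\sqrt{\frac{\alpha\beta}{n}}.
\end{aligned}\tag{4}
$$
The last step uses $\sum_i\mathbf 1_{Y_i}=N_1$ and $\sum_i\mathbf 1_{X_i}=N_2$. Hence $\alpha\beta\le1/n$.

*Step 2: the minimal value.* Since $N_j=h(1/N_j)$, Proposition 2.2 and Jensen's inequality give
$$F\ge b\int_QN_1+a\int_QN_2\ge b\,h(\alpha)+a\,h(\beta)=:G(\alpha,\beta).\tag{5}$$
We minimize $G$ over $\{0<\alpha,\beta\le1,\ \alpha\beta\le1/n\}$. The minimum is attained because $h(t)\to\infty$ as $t\to0$. By strict monotonicity, every minimum point lies on the hyperbola $\alpha\beta=1/n$.

Consider a point of the hyperbola at which neither $1/\alpha$ nor $1/\beta$ is an integer. Then $\alpha,\beta<1$. Near this point, along the hyperbola,
$$G=C_0-C_1\alpha-C_2/\alpha\qquad\text{with }C_1,C_2>0.$$
This is strictly concave in $\alpha$, so the point is not a minimum. Every minimum point is therefore $(p/n,1/p)$ or $(1/p,p/n)$ for an integer $1\le p\le n$.

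For a balanced partition with $p$ rows, $N_2=p$, and (2) gives $\alpha=p/n$. Also $N_1$ takes at most two consecutive values, so equality holds throughout (5). The same applies to columns. This proves (3).

*Step 3: the minimizers.* For an optimal partition, equality holds in (5) and $(\alpha,\beta)$ minimizes $G$. Exchanging the axes if necessary, we have $(\alpha,\beta)=(p/n,1/p)$. Equality in Jensen's inequality shows that each $N_j$ takes at most two values, which are consecutive. Since $\beta=1/p$, it follows that $N_2=p$ almost everywhere.

As $\alpha\beta=1/n$, the three inequalities in (4) are equalities. The second gives $\Omega_i=X_i\times Y_i$, and by Proposition 2.2 both factors are intervals. The first shows that $N_1$ has a constant value $t_i$ on $Y_i$. The third gives $|Y_i|/t_i^2=C|X_i|$, with $C$ independent of $i$. Since $|X_i||Y_i|=1/n$,
$$|Y_i|=t_i\sqrt{C/n}.$$
Thus two cells whose intervals $Y_i$ overlap have the same height. In particular, the cells resting on the bottom side form a row. Remove this row and repeat. The partition consists of rows, and it is balanced because their numbers of cells are the values of $N_1$.

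*Step 4: the square.* Proposition 2.6 now gives $m_2(n)=H_2(n)$. For a minimizer with $p$ rows, the equality case of Proposition 2.4 gives $p\in\{k,k+1\}$ and $pk\le n\le p(k+1)$. So $p=k$ if $n<k(k+1)$, and $p=k+1$ if $n>k(k+1)$. If $n=k(k+1)$, the partition is a grid with $k$ rows or $k$ columns. In each case we obtain the integer nearest to $\sqrt n$. Conversely, all balanced partitions with this number of rows or columns have the same energy. $\square$

Step 1 says that in the plane every partition satisfies (2) with the sign $\le$. Its proof uses that $N_1$ and $N_2$ depend on different variables. In higher dimensions the counting functions share variables, and the next construction exploits this.

The construction rearranges three layers of bars into a pinwheel of five blocks. It is known that a pinwheel can realize any five prescribed areas [7]. We need a quantitative estimate on one of its side lengths, so we build it directly.

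**Proposition 3.2.** *Let $k\ge6$ and $\{\kappa,\kappa'\}=\{k,k+1\}$. Put*
$$\sigma=\kappa'-\kappa,\qquad c=\Big\lfloor\frac{k+6}{12}\Big\rfloor,\qquad M=3\kappa^2+3\sigma(\kappa-c).$$
*There is a partition of $(0,1)^3$ into $M$ boxes of equal volume such that $N_3=3$ almost everywhere and*
$$M\int_{(0,1)^3}(N_1+N_2)\le2\kappa M+3\sigma\kappa'(\kappa-c)-\frac{\kappa}{5040}.\tag{6}$$

*Proof:* Note that $1\le c\le k/6$ and $k+1\le12c+6\le18c$. We build the partition in $(0,1)^2\times(0,T)$ with cells of volume $v=1/(\kappa\kappa')$, and rescale $x_3$ at the end. The height is
$$T=Mv=3-\frac{3\sigma c}{\kappa\kappa'}=3-\frac{3c}{\kappa}+\frac{3c}{\kappa'}.$$

*Step 1: the side lengths.* Put $w_0=c/\kappa'\le1/6$. For $|\lambda-1|\le1/26$ define
$$w=\frac{w_0}{\lambda},\qquad e=\frac{1-w_0}{1-w},\qquad f=2\lambda-e,\qquad u=w+\frac{c}{\kappa f},\qquad g=\frac{2w_0}{u}.$$
We will choose $\lambda$ so that $\Phi(\lambda):=e+f+g=2\lambda+g$ equals $T$. A dot denotes the derivative in $\lambda$.

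We have $\lambda-w_0>3/4$, and
$$1-e=\frac{w_0(\lambda-1)}{\lambda-w_0},\qquad \dot e=-\frac{w_0(1-w_0)}{(\lambda-w_0)^2}\in(-1,0).\tag{7}$$
Thus $2<\dot f<3$. Since $e=f=1$ at $\lambda=1$, we get $e,f>4/5$ and $0<w<u<1/2$ on the whole interval.

With $\rho=\kappa'/\kappa\ge6/7$ we can write $g=2/(1/\lambda+\rho/f)$. Therefore
$$0<\dot g=2\,\frac{(1/\lambda)^2+(\rho/f)^2\,\dot f/\rho}{(1/\lambda+\rho/f)^2}\le2\max(1,\dot f/\rho)\le7,$$
and so $2\le\dot\Phi\le9$.

At $\lambda=1$ we have $\Phi(1)=2+\frac{2\kappa}{\kappa+\kappa'}=3-\frac{\sigma}{2k+1}$. Hence
$$T-\Phi(1)=\sigma\eta,\qquad \eta:=\frac1{2k+1}-\frac{3c}{k(k+1)}<\frac1{13}.$$
From $c\le(k+6)/12$ we obtain
$$(k+1)\eta\ge\frac{k-6}{4k}+\frac1{4k+2}\ge\frac1{28},\tag{8}$$
where the second term suffices for $k=6$ and the first for $k\ge7$. By the intermediate value theorem there is an admissible $\lambda$ with
$$\Phi(\lambda)=T,\qquad \frac\eta9\le\sigma(\lambda-1)\le\frac\eta2.\tag{9}$$

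*Step 2: the cells.* In the $(x_1,x_3)$ plane, divide $(0,1)\times(0,T)$ into five blocks as follows.

```
  T  +----------------------+-----------+
     |                      |    P3     |
 e+f |          P4          +-----+-----+
     |                      | P5  |     |
  e  +----------------------+-----+ P2  |
     |             P1             |     |
  0  +----------------------------+-----+
     0                     1-u   1-w    1
```

Divide each block into a grid of congruent rectangles according to the table.

| Block | Area | Columns × rows | Area of one rectangle |
|---|---|---|---|
| $P_1=(0,1-w)\times(0,e)$ | $1-c/\kappa'$ | $(\kappa'-c)\times1$ | $\kappa v$ |
| $P_2=(1-w,1)\times(0,e+f)$ | $2c/\kappa'$ | $c\times2$ | $\kappa v$ |
| $P_3=(1-u,1)\times(e+f,T)$ | $2c/\kappa'$ | $2c\times1$ | $\kappa v$ |
| $P_4=(0,1-u)\times(e,T)$ | $2-4c/\kappa$ | $(\kappa-2c)\times2$ | $\kappa'v$ |
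| $P_5=(1-u,1-w)\times(e,e+f)$ | $c/\kappa$ | $c\times1$ | $\kappa'v$ |

The areas of $P_1,P_2,P_3,P_5$ follow from the definitions of $e,f,g,u$. The area of $P_4$ is obtained by subtracting them from $T$.

Over each small rectangle take the bar of length $1$ in direction $x_2$. Cut it into $\kappa$ equal cells over $P_1\cup P_2\cup P_3$, and into $\kappa'$ equal cells over $P_4\cup P_5$. Every cell has volume $v$, so there are $M$ cells.

*Step 3: the counting functions.* Almost every line in direction $x_3$ crosses one of the sequences of blocks $(P_1,P_4)$, $(P_1,P_5,P_3)$, $(P_2,P_3)$. In each case it meets three cells.

A line in direction $x_1$ meets

- $(\kappa'-c)+c=\kappa'$ cells if $x_3<e$;
- $(\kappa-2c)+c+c=\kappa$ cells if $e<x_3<e+f$;
- $(\kappa-2c)+2c=\kappa$ cells if $x_3>e+f$.

Finally, $N_2=\kappa'$ over $P_4\cup P_5$, which has area $2-3c/\kappa$, and $N_2=\kappa$ elsewhere. After rescaling to the unit cube, and using $M/T=\kappa\kappa'$, we find
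$$
\begin{aligned}
M\int(N_1+N_2)&=2\kappa M+\sigma\kappa\kappa'\Big(e+2-\frac{3c}\kappa\Big)\\
&=2\kappa M+3\sigma\kappa'(\kappa-c)-\sigma\kappa\kappa'(1-e).
\end{aligned}
$$
By (7), (9), (8) and $c\ge(k+1)/18$,
$$\sigma\kappa\kappa'(1-e)=\frac{\kappa c\,\sigma(\lambda-1)}{\lambda-w_0}\ge\frac{26}{27}\cdot\frac{\kappa c\eta}{9}\ge\frac{\kappa c\eta}{10}\ge\frac{\kappa}{5040}.$$
This proves (6). $\square$

We can now compare layered partitions with optimal ones in every dimension.

**Theorem 3.3.**

*(i) For all $d\ge2$ and $n\ge1$,*
$$0\le H_d(n)-m_d(n)\le\frac{\delta_d(n)}n.$$
*In particular, when $n=k^{d-s}(k+1)^s$ the corresponding grid is optimal and $m_d(n)=dk+s$.*

*(ii) If $d\ge3$, $n\ge6^d$ and $\delta_d(n)\ge4n^{1/d}$, then*
$$H_d(n)-m_d(n)\ge10^{-5}\,\frac{\delta_d(n)}n.$$
*In particular, no optimal $n$-partition of $Q$ is layered.*

*(iii) For fixed $d\ge3$, only $O(X^{2/d})$ integers $n\le X$ admit a layered optimal partition of $Q$.*

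*Proof:* We use the notation (1) and write $\delta=\delta_d(n)$.

(i) The first inequality follows from Proposition 2.6. For the second, Proposition 2.3 allows us to apply Proposition 2.4 with $\theta=1/d$ to any partition. The fraction in that proposition is a concave function of $n$, equal to $0$ at $kR$ and to $1$ at $(k+1)R$. It is therefore at least $r/R$. Hence
$$H_d(n)-m_d(n)\le\frac{(k+1)r}{n}-\frac rR=\frac{r(R-r)}{Rn}\le\frac\delta n.$$

(ii) Here $k\ge6$. We choose a best layered partition which contains many copies of a particular three-layer block, and replace each copy by a pinwheel. The parameters are as follows.

- If $s\le d-2$, put $\kappa=k$, $\sigma=1$ and $r_0=r$. Let $s$ of the numbers $K_3,\dots,K_d$ equal $k+1$, and let the others equal $k$.
- If $s=d-1$, put $\kappa=k+1$, $\sigma=-1$, $r_0=R-r$ and $K_3=\dots=K_d=k+1$.

Let $\kappa'=\kappa+\sigma$ and $J=K_3\cdots K_d$. In both cases $\delta=\min(r_0,R-r_0)$, and
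$$R=\kappa J,\qquad n=\kappa^2J+\sigma r_0,\qquad H_d(n)=2\kappa+\sum_{j\ge3}K_j+\frac{\sigma\kappa'r_0}{n}.\tag{10}$$

Cut $Q$ successively in directions $x_d,\dots,x_3$ into $K_d,\dots,K_3$ parts. This gives $J$ plates, each spanning $Q$ in directions $x_1$ and $x_2$. Assign to each plate an integer $t\in\{0,\dots,\kappa\}$, with total sum $r_0$. Cut the plate in direction $x_1$ into $\kappa$ bars. Then, in direction $x_2$, cut $t$ of these bars into $\kappa'$ cells and the others into $\kappa$ cells. Place all cuts so that the cells have equal volume. By (10), every such assignment gives an $n$-partition of energy $H_d(n)$.

Put $\mu=\lfloor\delta/(3\kappa)\rfloor$. Since $3\kappa\le4k\le\delta\le R/2$, we have
$$\frac{\delta}{6\kappa}\le\mu\le\frac J6.$$
As $\lfloor K_3/3\rfloor\ge K_3/6$, we can select $\mu$ disjoint triples of plates, each consisting of three consecutive parts of one cut in direction $x_3$. Assign $t=\kappa-c$ to these plates, with $c$ as in Proposition 3.2. Both $r_0$ and $R-r_0$ are at least $3\mu\kappa$, so
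$$0\le r_0-3\mu(\kappa-c)\le\kappa(J-3\mu).$$
The assignment can therefore be completed on the remaining plates.

Each selected triple fills a box $B=(0,1)^2\times I\times B'$, where $I$ is an interval and $B'$ is a box in $\mathbb R^{d-3}$, absent if $d=3$. This box contains $M$ cells, and
$$\int_B(N_1+N_2)=\frac{2\kappa M+3\sigma\kappa'(\kappa-c)}n.$$
Replace these cells by those of Proposition 3.2, rescaled to $(0,1)^2\times I$ and multiplied by $B'$. The new cells are boxes of volume $1/n$.

Both before and after the replacement, almost every line through $B$ in direction $x_3$ meets three cells of $B$. In a direction $x_j$ with $j\ge4$ it meets one. So $N_3,\dots,N_d$ do not change. Since $B$ spans $Q$ in directions $x_1$ and $x_2$, the functions $N_1$ and $N_2$ change only on $B$.

By (6) and Proposition 2.2, each replacement lowers the energy by at least $\kappa/(5040\,n)$. Altogether,
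$$H_d(n)-m_d(n)\ge\frac{\mu\kappa}{5040\,n}\ge\frac{\delta}{30240\,n}.$$

(iii) By (ii), such an $n\le X$ is either less than $6^d$ or within $4X^{1/d}$ of a grid number. There are $O(X^{1/d})$ grid numbers below $X+4X^{1/d}$. $\square$

**Remark 3.4.** We do not claim that the pinwheel partitions are optimal. Under the hypotheses of (ii), part (i) shows that no other partition gains more than a fixed multiple of what they gain. For $d\ge3$, the exact value of $m_d(n)$ remains open when $n$ is not a grid number, as does the question whether the optimal cells are boxes.

## 4. Numerical Examples

### 4.1. Partitions of the square

Theorem 3.1 gives exact reference values for the range computed in [5]. The total length of the interior interfaces is $m_2(n)-2$. Each minimizer is unique up to reordering the rows, exchanging the axes and relabelling the cells.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
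|---|---|---|---|---|---|---|---|---|---|
| Cells per row | 2 | 1, 2 | 2, 2 | 2, 3 | 3, 3 | 2, 2, 3 | 2, 3, 3 | 3, 3, 3 | 3, 3, 4 |
| Length | $1$ | $5/3$ | $2$ | $13/5$ | $3$ | $24/7$ | $15/4$ | $4$ | $22/5$ |

### 4.2. A partition of the cube into 231 cells

Take $\kappa=6$, $\kappa'=7$ and $c=1$ in Proposition 3.2. Then $M=123$, $T=41/14$ and $\eta=1/182$. Solving $\Phi(\lambda)=T$ gives
$$\lambda\approx1.00157,\quad w\approx0.14263,\quad u\approx0.30874,\quad e\approx0.99974,\quad f\approx1.00340,\quad g\approx0.92543.$$
Rescale this block to height $123/231$. Place on it three plates of height $36/231$, each divided into a $6\times6$ grid. The result is a partition of the unit cube into $231$ boxes of equal volume, with energy
$$F=\frac{203}{11}-\frac{42(1-e)}{231}\approx18.454498.$$
The best layered partition has energy $H_3(231)=203/11\approx18.454545$. The strict inequality does not rely on these decimal values, since (7) and (9) give $e<1$.
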